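# Subsampling Laws for Sequential Models: Learning Fixed-Size, Bounded-Gain S4 Classifiers Takes Θ(log log L) Tokens

Claude

*Autonomous unpublished manuscript*

## Abstract

State-space models such as S4 can often be trained on temporally subsampled data, an effect attributed to their continuity in time. We determine how far this compression can go for mean-pooled S4 networks on length-$L$ sequences over a fixed finite alphabet. Fix the target accuracy, the depth $D$, the width, and a sufficiently large bound on the gain, a weight norm that leaves the step sizes unrestricted. Then $\Theta(\log\log L)$ tokens, counted over the entire training set, are necessary and sufficient to learn a near-optimal network on every data distribution. A learner that fixes its sampling positions in advance needs $(\log L)^{D+o(1)}$ tokens. A single S6 channel with a gate weight of order $\log L$ needs $\Omega(L)$. These bounds count tokens read, not running time.

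We also prove that stability under subsampling characterizes S4. If a label can be estimated from $q$ non-adaptively sampled tokens, even after a small constant fraction of insertions and deletions, then a bidirectional S4 network with general Lipschitz nonlinearities approximates it. The network has depth $\lfloor\log_2 q\rfloor$, gain $(q\log L)^{O(\log q)}$ and width $(q\log L)^{O(q)}$. For fixed $q$, no smaller depth works in general with such gain and width.

## 1 Introduction

A numerical method is efficient when its cost is set by the structure of the problem and not by the fineness of the grid. Sequential models are rarely trained this way. A sequence of length $L$ costs $L$ tokens, whether or not the model can use that resolution.

Yu, Lyu and Erichson (2026) proposed continuity in time as the property that decides when resolution can be given up. They bounded the refinement error of one S4 layer (Gu et al., 2022) and one S6 layer (Gu and Dao, 2023) on Lipschitz signals, and they scored datasets by the similarity of nearby tokens. In their experiments, S4 does best on continuous tasks, and subsampling speeds up the training of S4 but not of S6. Their analysis does not say how much subsampling is possible, and they leave open the theory behind the match between models and tasks. We therefore ask:

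> *How much of the time axis does a continuous model need, and which tasks can such a model solve?*

We assume no underlying smooth signal, and we divide the question in three.

- **How many time scales does a task have?** There are about $\log_2L$ dyadic scales. Only boundedly many matter to a class of fixed-size, bounded-gain S4 networks, and continuity scores locate them.
- **How much data must training read?** The relevant scales can be found by bisection, and no method is asymptotically cheaper.
- **Which tasks can a continuous model solve?** Up to quasi-polynomial losses, they are the tasks that survive both subsampling and small perturbations of the clock.

Appendix A discusses earlier work. Our results concern finite alphabets and mean-pooled outputs, and they are as follows.

1. For every data distribution, one subsample of size independent of $L$ serves all S4 networks of given depth, width and gain (Theorem 1).
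2. With these parameters and the accuracy fixed, learning takes $\Theta(\log\log L)$ tokens in total. The lower bound holds once the gain bound is at least $4$ (Theorem 2).
3. Sampling without adapting to the data takes $(\log L)^{D+o(1)}$ tokens once the gain bound is at least $4^D$. One selective gate of weight $2\ln L$ forces $\Omega(L)$ tokens (Theorem 3).
4. We define task continuity without reference to an architecture, and prove it equivalent to approximability by bidirectional S4 networks of small depth, gain and log-width (Theorem 4 and Corollary 1).

## 2 A window framework for state-space models

Let $\Sigma$ be a finite alphabet with $|\Sigma|\ge2$, let $L\ge16$, and write $[L]=\{1,\dots,L\}$. Vectors carry the $\ell^\infty$ norm and matrices the induced norm. Hidden sequences are zero outside $[L]$.

An *S4 network* of depth $D$ embeds $u\in\Sigma^L$ as $h^0_t=e(u_t)$ and computes

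$$
h^l_t=f_l\Big(\sum_{s\ge0}K_l^+(s)h^{l-1}_{t-s}+\sum_{s\ge0}K_l^-(s)h^{l-1}_{t+s}\Big),\qquad F(u)=f_{D+1}\Big(\frac1L\sum_{t=1}^Lh^D_t\Big).
$$

The maps $f_l$ are arbitrary Lipschitz functions. All features and the scalar output lie in $[-1,1]$. The *width* $d$ bounds the dimensions of features and pre-activations. Causal networks are the case $K^-_l=0$.

Each kernel is a skip matrix at $s=0$ plus a finite sum of zero-order-hold kernels

$$
K(s)=\int_{s\Delta}^{(s+1)\Delta}\mathbf Ce^{t\mathbf A}\mathbf B\,dt, \tag{1}
$$

each with its own Hurwitz matrix $\mathbf A$ and step size $\Delta>0$. The state dimension is unrestricted. Define

$$
\|K\|_*=\sum_{W\ge1}W\|K(W-1)-K(W)\|,\qquad \gamma_l=\max\{1,\ \mathrm{Lip}(f_l)(\|K_l^+\|_*+\|K_l^-\|_*)\},
$$

and $\gamma_{D+1}=\max\{1,\mathrm{Lip}(f_{D+1})\}$. The *gain* of the network is $\prod_l\gamma_l$. Let $\mathcal S(D,d,\Gamma)$ be the class of networks with depth at most $D$, width at most $d$ and gain at most $\Gamma$, where $D\ge1$. Identity layers have $\gamma_l=1$, so we may take the depth to be exactly $D$.

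For an interval $I$ of lags, put $(\mathrm{Av}_Ih)_t=|I|^{-1}\sum_{s\in I}h_{t-s}$. A *window* is an interval $\{0,\dots,W-1\}$ or its negative. We write $\mathrm{Av}_W$ for the average over the former.

**Lemma 1.** *For every $\Delta>0$, the kernel (1) satisfies $\|K\|_*\le\int_0^\infty t\,\|\mathbf{CA}e^{t\mathbf A}\mathbf B\|\,dt$. Moreover, every layer can be written as*

$$
h^l=f_l\Big(\sum_IM_{l,I}\,\mathrm{Av}_Ih^{l-1}\Big),\qquad \mathrm{Lip}(f_l)\sum_I\|M_{l,I}\|\le\gamma_l, \tag{2}
$$

*where $I$ ranges over windows of length at most $L$.*

All proofs are in Appendix B. By Lemma 1, once the continuous-time weights and the maps $f_l$ are fixed, the gain is bounded uniformly in $L$ and in all step sizes. A bounded-gain class therefore includes networks that compare adjacent tokens, networks that remember for $L$ steps, and networks that do both.

## 3 How many time scales does a task have?

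Yu et al. (2026) score continuity by comparing nearby tokens. A deep network also compares nearby patterns of tokens, so we apply their idea to patterns.

Place $u$ on the cycle $\mathbb Z_{2L}$, with a blank $\bot$ at every position outside $[L]$. A *view* $V(u,t)$ is a random observation of $u$ made from position $t$, with values in a finite set $\mathcal V$. The simplest view is the token $u_t$.

For a feature $g:\mathcal V\to[-1,1]$, let $\bar g(u,t)$ be the mean of $g(V(u,t))$. Its *continuity profile* is

$$
\mu_g(j)=\|\mathrm{Av}_{2^j}\bar g\|_2^2=\mathbb E\big[g(V(u,t-s))\,g(V'(u,t-s'))\big],\qquad 0\le j\le j_{\max}:=\lfloor\log_2L\rfloor .
$$

Here $\|\cdot\|_2$ is the $L^2$ norm for $u$ drawn from the data and $t$ uniform on the cycle. The lags $s,s'$ are independent and uniform on $\{0,\dots,2^j-1\}$, and the two views are drawn independently. Thus $\mu_g(j)$ is an unnormalized continuity score with triangular weights on the lags.

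For a family $\mathcal G$ of features and $i\le j$, define the *drop*

$$
\rho(i,j)=\sup_{g\in\mathcal G}\big(\mu_g(i)-\mu_g(j)\big).
$$

**Lemma 2.** *Every profile is nonincreasing. For every data distribution, every family $\mathcal G$, and all $j_0<j_1<\dots<j_n$,*

$$
\sum_{r=1}^n\rho(j_{r-1},j_r)\le2\ln|\mathcal V| .
$$

The supremum is inside the sum. Different features may drop at different scales, but the number of scales at which any feature drops noticeably is bounded independently of $L$. Between those scales, windows of very different lengths give nearly the same average. Applying this layer by layer gives the following.

**Theorem 1 (one subsample for all networks).** *Let $0<\varepsilon\le1/4$. There is a number*

$$
Q=\big(Dd\,\Gamma\log_2|\Sigma|\,/\varepsilon\big)^{O(2^D)}
$$

*with the following property. For every $L$ and every distribution of $u\in\Sigma^L$, there is a random observation $V^*$ that reads at most $Q$ tokens, at positions independent of $u$, and takes at most $e^Q$ values. Every $F\in\mathcal S(D,d,\Gamma)$ has a decoder $\widetilde F$ with*

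$$
\mathbb E\,|\widetilde F(V^*)-F(u)|\le\varepsilon .
$$

The positions form nested clusters. A uniform stride would not work: Appendix B.4 gives a task that one S4 layer solves, but on which every stride above a constant erases all information about the label.

## 4 How much data must training read?

Let $\mathcal D$ be an unknown distribution on $\Sigma^L\times[-1,1]$, and let $\mathrm{risk}(F)=\mathbb E|F(u)-y|$. A learner may draw any number of independent examples. It sees labels for free and pays one unit for each token it reads. Its cost is the worst-case total.

The learner *$\varepsilon$-learns* a class $\mathcal M$ if, for every $\mathcal D$, its output satisfies

$$
\mathbb E\,\mathrm{risk}(\widehat F)\le\inf_{F\in\mathcal M}\mathrm{risk}(F)+\varepsilon .
$$

The risk is measured at full resolution. Our algorithms return a member of $\mathcal M$, while our lower bounds allow any predictor $\Sigma^L\to[-1,1]$.

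> **Algorithm 1: training by bisection over time scales.**
>
> 1. Let $V^0(u,t)=u_t$.
> 2. For $l=1,\dots,D$:
>    - Let $\mathcal G$ consist of the layer-$(l-1)$ features of all networks in $\mathcal M$, decoded from $V^{l-1}$.
>    - By noisy bisection, split the scales into runs on which all profiles are almost flat.
>    - Keep a grid of windows near the ends of each run, and one window from its middle.
>    - Let $V^l(u,t)$ consist of a fixed number of views $V^{l-1}$ sampled from each kept window.
> 3. On fresh examples, sample $V^D$ at uniform positions. Return a network whose decoder nearly minimizes the empirical risk.

**Theorem 2 (the $\log\log L$ law).** *Let $0<\varepsilon\le1/4$.*

*(a) Algorithm 1 $\varepsilon$-learns any $\mathcal M\subseteq\mathcal S(D,d,\Gamma)$ from at most $QH\log\log L$ tokens. Here $Q$ has the form given in Theorem 1, and $H=\min\{\log_2(2|\mathcal M|),\,e^Q\}$.*

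*(b) If $\Gamma\ge4$, every learner that $\varepsilon$-learns $\mathcal S(D,d,\Gamma)$ reads at least $\log_2\log_2L-O(1)$ tokens.*

Since $H\le e^Q$, the cost is $\Theta(\log\log L)$ when $D,d,\Gamma,\Sigma,\varepsilon$ are fixed. For an architecture of fixed depth with finite-precision weights, the bound is polynomial in the gain, the width, $1/\varepsilon$ and the number of parameter bits.

The result uses both adaptivity and the structure of S4. Call a learner *oblivious* if it chooses all positions, possibly at random, before seeing any data.

**Theorem 3.** *Let $0<\varepsilon\le1/4$.*

*(a) Fix $D,d,\Sigma,\varepsilon$ and $\Gamma\ge4^D$. The optimal cost of obliviously $\varepsilon$-learning $\mathcal S(D,d,\Gamma)$ is $\Omega(\log^DL)$ and $O(\log^DL\cdot\log\log L)$.*

*(b) There are two mean-pooled S6 models, each with one state, inputs in $\{\pm1\}$, a gate weight of magnitude $2\ln L$ and a $4$-Lipschitz head, such that $\varepsilon$-learning this pair costs $\Omega(L)$ tokens, even adaptively.*

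The gap in (b) persists if S4 is also allowed growing weights. At fixed depth, Theorem 2(a) stays polylogarithmic when $\Gamma$, $d$ and $\log|\mathcal M|$ are polylogarithmic in $L$. Yu et al. found that S6 is sensitive to strong gates under two discretization rules. Part (b) shows that no sampling rule removes this sensitivity.

## 5 Beyond training: Which tasks can a continuous model solve?

We have seen that S4 tolerates subsampling. We now show that this property characterizes it. Let $\mathrm{ed}(u,v)$ be $L$ minus the length of a longest common subsequence of $u,v\in\Sigma^L$. A *task* is a function $F:\mathcal X\to[-1,1]$ on any set $\mathcal X\subseteq\Sigma^L$.

**Definition 1.** A task is *$(q,\delta,\varepsilon)$-continuous* if there are a random set $S\subseteq[L]$ of at most $q$ positions, independent of the input, and rules $T_S:\Sigma^S\to[-1,1]$ such that

$$
|\mathbb E_S\,T_S(v_S)-F(u)|\le\varepsilon\qquad\text{whenever }u\in\mathcal X\text{ and }\mathrm{ed}(u,v)\le\delta L .
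$$

The rule knows the exact positions and is otherwise arbitrary. It may be a Transformer or a hybrid model of any size.

For example, suppose that the inputs change symbol at most $N$ times and that $F$ is $1$-Lipschitz in normalized Hamming distance. Sampling one token from each of $q$ nearly equal blocks of $v$ reconstructs $u$ to expected distance $O(N/q+(N+1)\delta)$, so the task is continuous with this error. The definition also admits textures that change at every step.

**Theorem 4.** *Let $\delta,\varepsilon\in(0,1)$.*

*(a) Every $F\in\mathcal S(D,d,\Gamma)$ is $\big(q,\ \varepsilon/((4D+2)\Gamma),\ 2\varepsilon\big)$-continuous on $\Sigma^L$, where*

$$
q=\big\lceil2(D+1)^2\Gamma^2\ln(2d)/\varepsilon^2\big\rceil^{D+1}.
$$

*(b) Let $q\ge2$ and $R=q\log_2L/(\delta\varepsilon)$. Every $(q,\delta,\varepsilon)$-continuous task is uniformly within $2\varepsilon$ of a bidirectional S4 network of depth $\lfloor\log_2q\rfloor$. Its gain and its number of states per channel are $R^{O(\log q)}$, and its width is $(R|\Sigma|)^{O(q)}$.*

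*(c) For each $D\ge2$ there is $c>0$ such that the following holds for infinitely many $L$. Some task is $(2^D,c\varepsilon,\varepsilon)$-continuous for every $\varepsilon$, and every network of depth less than $D$ that is uniformly within $c$ of it has $\Gamma\ln(2d)\ge L^c$.*

Call a quantity *moderate* if it is at most $\exp((\log\log L)^{O(1)})$. Substituting in (a) and (b) gives an equivalence.

**Corollary 1.** *For a family of tasks indexed by $L$, over a fixed alphabet, the following are equivalent.*

1. *For every fixed $\varepsilon>0$, the tasks are $(q,\delta,\varepsilon)$-continuous with $q$ and $1/\delta$ moderate.*
2. *For every fixed $\varepsilon>0$, the tasks are uniformly within $\varepsilon$ of bidirectional S4 networks of depth $(\log\log L)^{O(1)}$ with $\Gamma$ and $\log d$ moderate.*

This gives a representational form of the match between models and tasks. Continuous tasks are within reach of S4 at moderate gain. Other tasks stay out of reach in this regime, however large the state is made.

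## 6 Conclusion

To S4 networks of fixed size and gain, every dataset has boundedly many relevant time scales. Continuity profiles reveal these scales, and locating them is the only part of the token cost of learning that grows with $L$. Conversely, tolerance of subsampling and clock errors characterizes what bidirectional S4 networks of moderate complexity can represent. A natural next question is whether gradient-based training can approach these token counts.

## References

- E. Alsmann, L. Noori, M. Lange. On the expressiveness of state space models via temporal logics. arXiv:2601.19467, 2026.
- R. Anstee, L. Rónyai, A. Sali. Shattering news. *Graphs and Combinatorics*, 2002.
- O. Ben-Eliezer, C. Canonne, S. Letzter, E. Waingarten. Finding monotone patterns in sublinear time. arXiv:1910.01749, 2019.
- O. Ben-Eliezer, E. Fischer. Earthmover resilience and testing in ordered structures. arXiv:1801.09798, 2018.
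- S. Boyd, L. Chua. Fading memory and the problem of approximating nonlinear operators with Volterra series. *IEEE Trans. Circuits and Systems*, 1985.
- N. Cesa-Bianchi, S. Shalev-Shwartz, O. Shamir. Efficient learning with partially observed attributes. *JMLR*, 2011.
- A. Drucker. High-confidence predictions under adversarial uncertainty. *ACM Trans. Computation Theory*, 2013.
- A. Gu, T. Dao. Mamba: Linear-time sequence modeling with selective state spaces. arXiv:2312.00752, 2023.
- A. Gu, K. Goel, C. Ré. Efficiently modeling long sequences with structured state spaces. *ICLR*, 2022.
- E. Hazan, T. Koren. Linear regression with limited observation. *ICML*, 2012.
- R. Karp, R. Kleinberg. Noisy binary search and its applications. *SODA*, 2007.
- M. Kearns, Y. Mansour, A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.
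- W. Merrill, J. Petty, A. Sabharwal. The illusion of state in state-space models. arXiv:2404.08819, 2024.
- M. Qiao, G. Valiant. A theory of selective prediction. *COLT*, 2019.
- Y. Sarrof, Y. Veitsman, M. Hahn. The expressive capacity of state space models: A formal language perspective. arXiv:2405.17394, 2024.
- R. Sato, M. Yamada, H. Kashima. Constant time graph neural networks. *ACM TKDD*, 2022.
- T. Tao. The logarithmically averaged Chowla and Elliott conjectures for two-point correlations. *Forum of Mathematics, Pi*, 2016.
- A. Yu, D. Lyu, N. B. Erichson. Continuity laws for sequential models. arXiv:2605.08539, 2026.
- N. Zubić, Q. Li, Y. Wang, D. Scaramuzza. On the expressive power and limitations of multi-layer SSMs. arXiv:2604.14501, 2026.

## A Related Work

**Continuity and Expressivity of State-Space Models.** Our questions, the continuity score, and the idea of compressing the time axis come from Yu et al. (2026). The universality of linear filters with a nonlinear readout goes back to Boyd and Chua (1985). Recent work studies state-space models through circuits, formal languages, logic and composition tasks (Merrill et al., 2024; Sarrof et al., 2024; Alsmann et al., 2026; Zubić et al., 2026). Theorem 4 instead describes a norm-bounded class, in both directions.

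**Sampling in Inference and Learning.** Recursive sampling can evaluate a known network at a cost independent of the input size (Sato et al., 2022; see also Kearns et al., 2002). The sampling half of Theorem 4(a) is this known argument. Sato et al. also show that unbounded weights can defeat sampling, in the spirit of Theorem 3(b). In Theorems 1 and 2, the neighborhoods depend on unknown step sizes, and one sample must serve every choice of them. Budgets on observed attributes have been studied for linear predictors (Cesa-Bianchi et al., 2011; Hazan and Koren, 2012). We know of no earlier sharp token bound for learning deep state-space models.

**Property Testing.** Ben-Eliezer and Fischer (2018) characterize the string properties that can be tested from a uniformly random subsequence. Their condition excludes local patterns, which Definition 1 admits. Ben-Eliezer et al. (2019) show that finding a monotone pattern of length $k$ non-adaptively takes $\Theta((\log n)^{\lfloor\log_2k\rfloor})$ queries. Our oblivious sampler, the count in Lemma 4(c), and the halving argument behind the depth $\lfloor\log_2q\rfloor$ all have counterparts there. The count is also a form of order shattering (Anstee et al., 2002).

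**Arguments Across Scales.** Variance increments over dyadic windows appear in Drucker (2013) and Qiao and Valiant (2019), and an entropy argument over scales appears in Tao (2016). Lemma 2 belongs to this family. Lemma 3 is a version of the multiplicative-weights approach to noisy binary search (Karp and Kleinberg, 2007).

## B Proof of Theoretical Results

We use Hoeffding's and Pinsker's inequalities, and McShane's theorem that a real Lipschitz function on a subset of a metric space extends to the whole space with the same constant. We enlarge the exponent in $Q$ by constant factors without comment.

### B.1 Windows

**Proof of Lemma 1.** Put $c(t)=\mathbf Ce^{t\mathbf A}\mathbf B$. Then

$$
K(W-1)-K(W)=-\int_0^\infty c'(t)\,(\Delta-|t-W\Delta|)_+\,dt,\qquad \sum_{W\ge1}W(\Delta-|t-W\Delta|)_+=t .
$$

This proves the first claim. Since $K(s)\to0$, we have $K(s)=\sum_{W>s}(K(W-1)-K(W))$. So (2) holds with coefficient $W(K(W-1)-K(W))$ on the window of length $W$, in each direction. On $[L]$, the average over a window of length $W>L$ is $L/W$ times the average over the window of length $L$. Longer windows can therefore be absorbed. ∎

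### B.2 The common subsample

**Proof of Lemma 2.** Let $P^j_{u,t}$ be the law of $V(u,t-s)$ for $s$ uniform on $\{0,\dots,2^j-1\}$. The mean of $g$ under this law is $P^j_{u,t}g=(\mathrm{Av}_{2^j}\bar g)(u,t)$.

For $i<j$ and $r$ uniform on $\{0,\dots,2^{j-i}-1\}$, we have $P^j_{u,t}=\mathbb E_rP^i_{u,t-r2^i}$. Since $t$ is uniform on a cycle,

$$
\mu_g(i)-\mu_g(j)=\mathbb E_{u,t,r}\big(P^i_{u,t-r2^i}\,g-P^j_{u,t}\,g\big)^2\ge0. \tag{3}
$$

By Pinsker's inequality, the right side is at most

$$
2\,\mathbb E\,\mathrm{KL}\big(P^i_{u,t-r2^i}\,\|\,P^j_{u,t}\big)=2(\mathrm{Ent}_j-\mathrm{Ent}_i),
$$

where $\mathrm{Ent}_j\in[0,\ln|\mathcal V|]$ is the mean Shannon entropy of $P^j_{u,t}$. This bound does not depend on $g$, and it telescopes. ∎

**Proof of Theorem 1.** Fix any $\mathcal M\subseteq\mathcal S(D,d,\Gamma)$. Put $\eta=\varepsilon/(200D\Gamma\sqrt d)$ and $k=\lceil\eta^{-2}\rceil$.

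*Step 1: runs.* Given a view and a family $\mathcal G$, partition $\{0,\dots,j_{\max}\}$ into consecutive runs $[i,j]$ such that

$$
\rho(i,j)\le4\eta^2,\qquad\text{and}\qquad \rho(i,j+1)\ge\eta^2\ \text{ unless } j=j_{\max}. \tag{4}
$$

A greedy choice gives such a partition. The rest of the proof works for any partition satisfying (4). By Lemma 2, there are at most $1+2\eta^{-2}\ln|\mathcal V|$ runs.

*Step 2: a few windows represent all windows.* Call a window $I$ a *middle window* of the run $[i,j]$ if $2^i/\eta\le|I|\le\eta2^j$. For $g\in\mathcal G$ and $r$ as in (3), put

$$
m(u,t)=\mathbb E_r(\mathrm{Av}_{2^j}\bar g)(u,t+r2^i).
$$

By (3), (4) and Jensen's inequality, $\|\mathrm{Av}_{2^i}\bar g-m\|_2\le2\eta$. When $t$ moves by one step, $\mathrm{Av}_I\bar g$ changes by at most $2/|I|$, and $m$ changes by at most $2/2^j$. Averages on the cycle commute and are contractions. Hence every middle window satisfies

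$$
\|\mathrm{Av}_I\bar g-m\|_2\le\|\mathrm{Av}_I\bar g-\mathrm{Av}_{2^i}\mathrm{Av}_I\bar g\|_2+\|\mathrm{Av}_I(\mathrm{Av}_{2^i}\bar g-m)\|_2+\|\mathrm{Av}_Im-m\|_2\le6\eta .
$$

Group the windows of length at most $L$ by direction and by $\lfloor\log_{1+\eta}|I|\rfloor$. Call the shortest window in each group *standard*. Rounding a window to its standard window changes the averaging kernel by at most $2\eta$ in $\ell^1$.

Assign to the run $[i,j]$ the standard windows with length in $[2^i,2^{j+1})$. Keep one of its middle windows, if there is one, and all of its other windows. The latter have lengths in two intervals of ratio at most $2/\eta$, so there are $O(\eta^{-2})$ of them. Let $\mathcal W$ be the set of kept windows. Every window $I$ now has a representative $\tilde I\in\mathcal W$ with

$$
\|\mathrm{Av}_I\bar g-\mathrm{Av}_{\tilde I}\bar g\|_2\le14\eta\quad\text{for all }g\in\mathcal G,\qquad|\mathcal W|=O\big(\eta^{-4}(1+\ln|\mathcal V|)\big). \tag{5}
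$$

*Step 3: views and decoders.* Let $V^0(u,t)=u_t$. For $F\in\mathcal M$, let $g_F^0$ be its embedding, with $g_F^0(\bot)=0$.

Given $V^{l-1}$, apply Steps 1 and 2 to the coordinates of all the decoders $g_F^{l-1}$, obtaining $\mathcal W_l$. Set $V^l(u,t)=\bot$ for $t\notin[L]$. For $t\in[L]$, let $V^l(u,t)$ list, for each $I\in\mathcal W_l$, $k$ independent views $V^{l-1}(u,t-s)$ with $s$ uniform on $I$.

Define $g_F^l(\bot)=0$. Otherwise define $g_F^l$ by (2), replacing $\mathrm{Av}_Ih^{l-1}$ with the mean of $g_F^{l-1}$ over the $k$ views attached to $\tilde I$.

Finally, let $V^*$ list $k$ independent views $V^D(u,t)$ at uniform positions of $[L]$. The decoder $\widetilde F$ applies $f_{D+1}$ to the mean of $g_F^D$ over this list.

*Step 4: error.* Let $e_l=\mathbb E\|g_F^l(V^l(u,t))-h_t^l\|$ with $t$ uniform on the cycle, so that $e_0=0$. The estimate of $\mathrm{Av}_Ih^{l-1}$ has three sources of mean error:

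- Sampling contributes at most $\sqrt{d/k}\le\eta\sqrt d$.
- Replacing $I$ by $\tilde I$ contributes at most $14\eta\sqrt d$, by (5).
- The previous layer contributes at most $e_{l-1}$, by Jensen's inequality.

Thus $e_l\le\gamma_l(15\eta\sqrt d+e_{l-1})$. Since $[L]$ is half of the cycle,

$$
\mathbb E|\widetilde F(V^*)-F(u)|\le\gamma_{D+1}(\eta\sqrt d+2e_D)\le31D\Gamma\eta\sqrt d<\varepsilon/6. \tag{6}
$$

*Step 5: size.* Put $a_0=\ln(|\Sigma|+1)$ and $a_l=2k|\mathcal W_l|a_{l-1}$. By induction, $V^l$ reads at most $a_l$ tokens and takes at most $e^{a_l}$ values. By (5), $a_l\le C\eta^{-6}a_{l-1}^2$ for an absolute constant $C\ge1$. Hence $ka_D\le k(C\eta^{-6}a_0)^{2^D}\le Q$. ∎

### B.3 Upper bounds for learning

It remains to find runs satisfying (4) from data.

**Lemma 3.** *Let $0=r_0\le\dots\le r_n$ be unknown, and put $r_{n+1}=\infty$. Suppose that each call returns an independent estimate of a chosen $r_j$, with error below $1/2$ with probability at least $0.9$. Then $O(\log(n+2)\log^2(2/\beta))$ calls find, with probability at least $1-\beta$, an index $j$ with $r_j\le4$ and $r_{j+1}\ge1$.*

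**Proof.** Call $j$ *good* if $r_j\le3$ and $r_{j+1}\ge2$. The largest index $j^*$ with $r_{j^*}\le3$ is good.

Give the indices $0,\dots,n$ unit weights, and run $m=10\lceil\log_2(n+2)\rceil$ rounds. In each round, query a weighted median $j$. If the estimate exceeds $5/2$, halve the weights of the indices at least $j$. Otherwise halve those at most $j$.

Each round multiplies the total weight by at most $3/4$. So the weight of $j^*$ is halved at least $m\log_2(4/3)-\log_2(n+1)\ge0.3m$ times.

If $j$ is not good, then either $r_j>3$ and $j^*<j$, or $r_j\le r_{j+1}<2$ and $j^*>j$. In both cases an accurate estimate leaves the weight of $j^*$ unchanged. The expected number of inaccurate estimates is at most $0.1m$. Hence the query in a uniformly chosen round is good with probability at least $1/5$.

Generate $O(\log(2/\beta))$ candidates in this way. For each, estimate $r_j$ and $r_{j+1}$ by medians of $O(\log(2/\beta))$ calls, and accept if the estimates are at most $3.5$ and at least $1.5$, respectively. With probability at least $1-\beta$, some candidate is good and all medians are accurate. Then some candidate is accepted, and every accepted candidate meets the requirement. ∎

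**Proof of Theorem 2(a).** Two views from one fresh example give an unbiased estimate of $\mu_g(j)$ for all $g\in\mathcal G$ at once. The family $\mathcal G$ has at most $d|\mathcal M|$ members. As a subset of $[-1,1]^{\mathcal V}$, it also has a uniform $\alpha$-net of size at most $(3/\alpha)^{|\mathcal V|}$. By Hoeffding's inequality and a union bound, $QH$ tokens estimate $\rho(i,j)$ with error below $\eta^2/2$, with probability at least $0.9$.

For a run starting at $i$, apply Lemma 3 to $r_a=\rho(i,i+a)/\eta^2$. It returns an endpoint satisfying (4). Across all layers there are at most $Q$ runs, so we take $\beta=\varepsilon/(6Q)$. If the bound on the number of runs in Step 1 is exceeded, some search has failed, and we stop and return any model. The searches read at most $QH\log\log L$ tokens, and they all succeed with probability at least $1-\varepsilon/6$.

Condition on success. By the same covering argument, $QH$ further tokens estimate $\mathbb E|\widetilde F(V^*)-y|$ for all $F\in\mathcal M$, with expected uniform error at most $\varepsilon/12$. Return a network whose estimate is within $\varepsilon/6$ of the infimum. By (6), its expected excess risk is at most $2\varepsilon/6+2\varepsilon/12+\varepsilon/6=2\varepsilon/3$. Failure adds at most $2\cdot\varepsilon/6$. ∎

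**Proof of the upper bound in Theorem 3(a).** On each example, Algorithm 1 draws at most $k$ roots, uniform on $[L]$ or on the cycle. It grows a tree of height at most $D$ from each root, with at most $k$ children per node and window. Every window used is standard or has length a power of two, so only $O(\eta^{-1}\log L)$ windows can occur.

An oblivious learner draws both kinds of roots and grows these trees for all such windows in advance. This takes $O(\log^DL)$ tokens on each of $O(\log\log L)$ examples. It can then simulate Algorithm 1. ∎

### B.4 Lower bounds for learning

We hide a sign behind $D$ nested time scales, using two letters $\pm1$. Let $b\ge16^{D+3}$ be an integer and $\ell=\lfloor\log_bL\rfloor$. A *level-$j$ block* is an integer interval $(ab^j,(a+1)b^j]$. It has $b$ children at level $j-1$.

Fix $J=\{j_1<\dots<j_D\}\subseteq[\ell]$. Draw a uniform sign $z$ and give it to every level-$\ell$ block. Each level-$j$ block then passes signs to its children as follows.

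- If $j\notin J$, the children copy its sign.
- If $j\in J$ and its sign is $+1$, the children share one fresh uniform sign.
- If $j\in J$ and its sign is $-1$, the children get independent uniform signs.

The level-$0$ signs on $[L]$ form the sequence $u$.

Given $S\subseteq[L]$, *mark* the level-$0$ blocks in $S$. For $j\notin J$, mark a level-$j$ block if it has a marked child. For $j\in J$, mark it if it has at least two. Say that $S$ *covers* $J$ if some level-$\ell$ block is marked.

**Lemma 4.**

*(a) Some causal network $G_J\in\mathcal S(D,1,4^D)$ has $\mathbb E|G_J(u)-z|\le1/10$.*

*(b) If $S$ does not cover $J$, then $u_S$ is independent of $z$.*

*(c) A set $S$ covers at most $|S|$ subsets of $[\ell]$.*

**Proof.** (a) Let $p_l=b^{1/2-j_l}$ and $K_l(s)=p_l(1-p_l)^s$. This is the kernel (1) with $\mathbf A=-1$, $\mathbf B=\mathbf C=1$ and $e^{-\Delta}=1-p_l$, so $\|K_l\|_*\le1$. Put

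$$
h^0=u,\qquad h^l=2(K_l*h^{l-1})^2-1,\qquad G_J(u)=\frac1L\sum_th^D_t .
$$

The nonlinearity is $4$-Lipschitz on $[-1,1]$, so the gain is at most $4^D$.

Let $z^0=u$, and let $z_t^l$ be the sign of the level-$j_l$ block containing $t$. Then $z^{l-1}$ is constant on the children of that block, and $z^D_t=z$.

Let $\tau_t$ be the mass of $K_l$ that falls outside the block when the kernel is applied at $t$. Over one block, the $\tau_t$ sum to at most $1/p_l$. At most $2L/b^{j_l}$ blocks meet $[L]$, so the average of $\tau_t$ is at most $2b^{-1/2}$.

Let $x_t$ be the part of $(K_l*z^{l-1})_t$ that comes from inside the block. If $z_t^l=1$, then $|x_t|=1-\tau_t$. If $z_t^l=-1$, the conditional mean of $x_t^2$ is at most the largest kernel mass on one child, which is at most $b^{-1/2}$. In both cases

$$
\mathbb E\,|2(K_l*z^{l-1})_t^2-1-z_t^l|\le8\tau_t+2b^{-1/2}.
$$

The mean error $e_l$ between $h^l$ and $z^l$ therefore satisfies $e_l\le4e_{l-1}+18b^{-1/2}$. Hence $e_D\le6\cdot4^Db^{-1/2}<1/10$.

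(b) We show by induction that the law of the observed tokens in an unmarked block does not depend on the block's sign. Given their signs, its children are independent. If $j\notin J$, all children are unmarked. If $j\in J$, at most one child is marked, and its sign is uniform under either sign of the parent.

(c) We show by induction that a level-$j$ block $B$ is marked for at most $|S\cap B|$ subsets of $[j]$. This is clear for $j=0$. If $J'\subseteq[j-1]$ marks $r$ children of $B$, then exactly $\min\{r,2\}\le r$ of the two sets $J'$ and $J'\cup\{j\}$ mark $B$. Summing over $J'$ completes the induction. Now sum over the level-$\ell$ blocks. ∎

For $J=\{1\}$, no set of stride at least $b$ covers $J$. This justifies the remark after Theorem 1.

**Proof of Theorem 2(b).** Use the depth-one construction with $b=16^4$, $J=\{j\}$ and $y=z$, where $j$ is uniform on $[\ell]$. The best risk is at most $1/10$. Given its label, a sequence consists of independent uniform signs on the blocks of level $j$ if $y=1$, and of level $j-1$ if $y=-1$.

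Suppose the learner reads at most $m$ tokens. Fix its coins, all labels, and a list of fair signs. None of these depends on $j$.

Answer its queries as follows. Let $a$ be the lowest level at which the queried position shares a block with an earlier query in the same sequence, with $a=\infty$ if there is none. If the level of that sequence is at least $a$, repeat that earlier answer. Otherwise use the next fair sign. This simulation has the correct law, and each answer depends on $j$ through one threshold comparison. So $[\ell]$ splits into at most $2^m$ intervals, on each of which the learner returns one predictor $G$.

Let $\alpha_j\in[-1,1]$ be the mean of $G$ on sequences with independent signs on the level-$j$ blocks. Since $|G-y|=1-yG$, the risk of $G$ at parameter $j$ is $1-(\alpha_j-\alpha_{j-1})/2$. Over an interval, the subtracted terms telescope to at most $1$. The average risk is thus at least $1-2^m/\ell$. A successful learner has risk at most $1/10+1/4<1/2$, so $m\ge\log_2\ell-1$. ∎

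**Proof of the lower bound in Theorem 3(a).** Take $b=16^{D+3}$. Choose a uniform $D$-element set $J\subseteq[\ell]$ and a uniform sign $\theta$, and let $y=\theta z$. The network $\theta G_J$ has risk at most $1/10$.

Suppose an oblivious learner reads $m$ tokens in total. By Lemma 4(c), the probability that its positions in some example cover $J$ is at most $m/\binom\ell D$. Otherwise, by Lemma 4(b), everything it sees is independent of $\theta$, and its expected risk is $1$. Hence $m\ge\frac12\binom\ell D=\Omega(\log^DL)$. ∎

**Proof of Theorem 3(b).** Take the S6 channel with $\mathbf A=-1$, $\mathbf B(u)=\mathbf C(u)=u$ and $\Delta(u)=\mathrm{softplus}(-2u\ln L)$. Zero-order hold gives

$$
x_t=(1-g_t)x_{t-1}+g_t,\qquad x_0=0,\qquad g_t=\frac1{1+L^{2u_t}},
$$

with output $u_tx_t$. On the all-ones input, the mean output lies in $[0,1/L]$. If one token among the first $\lfloor L/4\rfloor$ is changed to $-1$, the mean output is at least $\frac34(1-L^{-2})-\frac1L\ge\frac58$. So the heads $x\mapsto\theta\,\mathrm{clip}_{[-1,1]}(4x-\frac32)$, for $\theta=\pm1$, return $-\theta$ in the first case and $\theta$ in the second.

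Let the two cases be equally likely, with the changed position uniform. Label the data by one of the two models, chosen at random. The best risk is $0$, and the labels are independent of $\theta$.

Run the learner with every query answered by $+1$. Its expected risk is then $1$. The true run differs from this one with probability at most $m/\lfloor L/4\rfloor$, so its expected risk is at least $1-2m/\lfloor L/4\rfloor$. Hence $m=\Omega(L)$. ∎

### B.5 The equivalence

**Proof of Theorem 4(a).** We prove stability under sampling and under edits separately.

*Sampling.* Let $k=\lceil2(D+1)^2\Gamma^2\ln(2d)/\varepsilon^2\rceil$ and $a_l=\sum_I\|M_{l,I}\|$. To estimate $h^l_t$, draw $k$ independent pairs $(I,s)$, where $I$ has probability $\|M_{l,I}\|/a_l$ and $s$ is uniform on $I$. Estimate each $h^{l-1}_{t-s}$ recursively, using zero outside $[L]$. Multiply by $a_lM_{l,I}/\|M_{l,I}\|$, average, and apply $f_l$. Handle the pooling with $k$ uniform roots.

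By Hoeffding's maximal inequality, the worst-case mean errors obey

$$
e_l\le\gamma_l\big(e_{l-1}+\sqrt{2\ln(2d)/k}\big),\qquad 1\le l\le D+1 .
$$

The estimate therefore has mean error at most $\varepsilon$ on every input. It reads at most $k^{D+1}$ tokens, at the leaves of a forest of height $D$ that is independent of the input. Let $T_S$ be its conditional mean given the set $S$ of positions read.

*Edits.* Let $\mathrm{ed}(u,v)=n$, and let $\pi$ be an increasing matching of $L-n$ equal tokens. Put $E_l=\sum_t\|h^l_t(u)-h^l_{\pi(t)}(v)\|$, summed over matched $t$. Then $E_0=0$.

Fix a window of length $W$, and compare its copies at $t$ and $\pi(t)$. Pair $s$ with $\pi(s)$ when both lie in their windows. Summed over $t$, the paired terms contribute at most $WE_{l-1}$. Unmatched positions contribute at most $2nW$ further terms.

It remains to count matched positions whose partners fall outside the other window. If these occur in one window, the other window lies inside $[L]$ and all its matched positions are paired. Their number is then at most the number of unmatched positions in that other window. Over all $t$, they contribute at most $2nW$ more terms.

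Each unpaired term has norm at most $1$, so (2) gives $E_l\le\gamma_l(E_{l-1}+4n)$. Therefore

$$
|F(u)-F(v)|\le\gamma_{D+1}\frac{E_D+2n}L\le(4D+2)\,\Gamma\,\frac{\mathrm{ed}(u,v)}L. \tag{7}
$$

Together, the two bounds prove (a). ∎

For the converse, the difficulty is that the rule $T_S$ may use exact delays, which have large gain. We first delete random bursts of tokens, which blurs every gap between sampled positions in proportion to its length. We then arrange the blurred pattern as a shallow tree of averages.

**Proof of Theorem 4(b).** Put $\varepsilon'=\varepsilon/8$ and $\kappa=\delta\varepsilon'/(2(j_{\max}+1))$. We write $\mathrm{TV}$ for total variation distance.

*Step 1: a random clock.* Suppose first that $\delta L\ge4$. Let $n=\lfloor\delta L/2\rfloor\ge\delta L/4$ and $L'=L-2n$. Define

$$
\varphi(s)=U+s+\sum_{r=1}^sX_r,\qquad X_r=\sum_{j=0}^{j_{\max}}B_{r,j}U_{r,j}.
$$

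Here $U$ is uniform on $\{0,\dots,n-1\}$, $B_{r,j}$ is Bernoulli with mean $\kappa2^{-j}$, and $U_{r,j}$ is uniform on $\{0,\dots,2^j-1\}$. These variables are independent of each other and of $S$.

Since $\mathbb EX_r\le\delta\varepsilon'/4$, Markov's inequality gives $\varphi(L')\le L$ with probability at least $1-\varepsilon'$. On this event, set $v_s=u_{\varphi(s)}$ for $s\le L'$, and fill the remaining positions with a fixed letter. Then $\mathrm{ed}(u,v)\le\delta L$.

By substituting the fixed letter into $T_S$, we may assume $S\subseteq[L']$. By adding an ignored position if necessary, we may assume $S\ne\emptyset$. Declare a rule to be zero whenever it reads outside $[L]$. Then

$$
|\mathbb E\,T_S(u_{\varphi(S)})-F(u)|\le\varepsilon+2\varepsilon'\qquad\text{for all }u\in\mathcal X. \tag{8}
$$

Let $Z$ be a sum of $g\le L$ of the $X_r$. Let $M$ be the largest $2^j$ with some $B_{r,j}=1$ in this sum, and let $M=1$ if there is none. Given the $B_{r,j}$, the sum contains an independent uniform variable on $M$ consecutive integers. Hence

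$$
\mathrm{TV}(Z,Z+1)\le\mathbb E\frac1M\le\frac2L+\sum_{j<j_{\max}}2^{-j}e^{-\kappa g2^{-j-1}}\le\frac6{\kappa g}. \tag{9}
$$

The last step uses $xe^{-x}\le2\int_{x/2}^xe^{-t}dt$. Also $\mathrm{TV}(U,U+1)=1/n\le6/(\kappa L)$.

If $\delta L<4$, take $L'=L$ and $\varphi(s)=s$. Then (8) holds, and both total variation bounds are trivial because $\kappa L<6$.

*Step 2: a shallow tree.* Fix $S=\{s_1<\dots<s_m\}$. Put $g_i=s_{i+1}-s_i$ for $1\le i<m$, and $g_0=L$.

Start from singleton groups, and process the gaps $g_1,\dots,g_{m-1}$ in nondecreasing order. Each gap merges two adjacent groups. Make the root of the smaller group a child of the root of the larger one, breaking ties arbitrarily. The depth of a vertex increases only when its group at least doubles, so the final tree has height at most $\lfloor\log_2q\rfloor$.

Let $Y_0$ be the value of $\varphi$ at the root. For the edge created by gap $i$, let $Y_i=\varphi(\text{parent})-\varphi(\text{child})$. The vector $Y$ is a bijective linear change of the coordinates $\varphi(s_1),\dots,\varphi(s_m)$.

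For $i\ge1$, changing $Y_i$ by one translates the child's group. This group consists of consecutive points of $S$, and the gaps bordering it are at least $g_i$. Changing $Y_0$ translates all points. In either case, at most two of the independent variables $\varphi(s_1)$ and $\varphi(s_{a+1})-\varphi(s_a)$ change, each by one. By (9) and the bound for $U$,

$$
\mathrm{TV}(Y,Y+\mathbf e_i)\le\frac{12}{\kappa g_i},\qquad0\le i<m. \tag{10}
$$

*Step 3: a mixture of product laws.* Let $w_i$ be the largest power of two not exceeding $\max\{1,\varepsilon'\kappa g_i/(12q)\}$. Partition coordinate $i$ into dyadic intervals of length $w_i$, and make the law of $Y$ uniform within each product cell.

Averaging in coordinate $i$ moves the law by at most $(w_i-1)\mathrm{TV}(Y,Y+\mathbf e_i)$. These averaging operators are contractions, so by (10) the total change is at most $\varepsilon'$.

The edge created by gap $i$ spans fewer than $q$ gaps, each at most $g_i$. Thus $\mathbb E|Y_i|\le2qg_i$, and this also holds for $i=0$. Discard the cells that miss the set $\{|Y_i|\le2q^2g_i/\varepsilon'\text{ for all }i\}$. By Markov's inequality, their mass is at most $\varepsilon'$.

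Put $R_1=1+48q^3/(\varepsilon'^2\kappa)=R^{O(1)}$. Call a dyadic interval $I$ *admissible* if $|I|\le L$ and $I\subseteq[-R_1|I|,R_1|I|]$. There are $R^{O(1)}$ admissible intervals. Since $w_i\ge\varepsilon'\kappa g_i/(24q)$, every side of a remaining cell is admissible, and $w_0\ge L/R_1$.

A *shape* $\tau$ is a labeled rooted tree on at most $q$ vertices, with an admissible interval on each edge and an admissible root interval $I_\tau$. There are $R^{O(q)}$ shapes. Average over $S$ and group the remaining cells by shape. This gives weights $p_\tau\ge0$ with $\sum p_\tau\le1$, and averaged rules $T_\tau$ with values in $[-1,1]$. We keep only shapes with $p_\tau>0$.

For a tree $\sigma$ with edge intervals and a rule $T$ on its vertices, define $\Phi_{\sigma,T}(t)$ as follows. Place the root at $t$. Place each child at its parent's position minus an independent uniform lag from the edge interval. Take the expected value of $T$ on the tokens found. With (8), we have shown that

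$$
\Big|F(u)-\sum_\tau\frac{p_\tau}{|I_\tau|}\sum_{t\in I_\tau}\Phi_{\tau,T_\tau}(t)\Big|\le\varepsilon+5\varepsilon'. \tag{11}
$$

*Step 4: a network of averages.* Let $D=\lfloor\log_2q\rfloor$. For $0\le l<D$, the features of layer $l$ are the constant $1$, the one-hot token, and the functions $\Phi_{\sigma,T}$ of the following kind. The tree $\sigma$ consists of a vertex of some $\tau$ with all its descendants, and has height at most $l$. The rule $T$ is obtained from $T_\tau$ by fixing letters at the vertices outside $\sigma$. There are $(R|\Sigma|)^{O(q)}$ features, and those of layer $0$ depend only on $u_t$.

The pre-activation of each layer lists $\mathrm{Av}_I$ of every previous feature, for every admissible $I$. This includes $I=\{0\}$. It also lists $(\mathrm{Av}_L1)_t=t/L$.

We claim that if $\sigma$ has height at most $l\le D$, then $\Phi_{\sigma,T}(t)$ is a $q$-Lipschitz function of the pre-activation of layer $l$. Compare two pairs $(u,t)$ and $(u',t')$.

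- If their current tokens differ, the pre-activations are at distance at least $1$, and the values differ by at most $2\le q$.
- Otherwise, switch the independent child subtrees from one pair to the other, one at a time. Condition on the tokens in the other subtrees. If one of them is outside $[L]$, the rule vanishes. If not, the change is the difference in one pre-activation coordinate $\mathrm{Av}_I\Phi_{\sigma',T'}$. There are fewer than $q$ switches.

This proves the claim. McShane's theorem, followed by clipping to $[-1,1]$, extends each of these functions to all pre-activations. This defines $f_l$ for $l<D$.

Let $\psi_\tau(t)$ equal $1$ on $I_\tau$ and decrease linearly to $0$ within distance $\varepsilon'|I_\tau|$. It is $(R_1/\varepsilon')$-Lipschitz in $t/L$. Layer $D$ outputs the single feature

$$
\sum_\tau p_\tau\frac L{R_1|I_\tau|}\,\psi_\tau(t)\,\Phi_{\tau,T_\tau}(t)\in[-1,1],
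$$

which is $(q+R_1/\varepsilon')$-Lipschitz in the pre-activation. The head multiplies the pooled value by $R_1$ and clips it. Since $\sum_t|\psi_\tau(t)-\mathbf 1_{I_\tau}(t)|\le\varepsilon'|I_\tau|$, the error in (11) grows by at most $\varepsilon'$.

Each admissible average is a combination of at most two window averages, with coefficients of magnitude at most $R_1+1$. Applying a kernel to many channels in parallel does not increase its norm. So every $\gamma_l$ is $R^{O(1)}$, and the gain is $R^{O(\log q)}$.

*Step 5: state-space kernels.* Let $Z$ have the Gamma distribution with shape $N$ and rate $N$. The function

$$
c(t)=\mathbb P(Z>t)=e^{-Nt}\sum_{i<N}\frac{(Nt)^i}{i!}
$$

is the impulse response of an $N$-state bidiagonal Hurwitz system. By Lemma 1, its kernel (1) has $\|K\|_*\le\mathbb EZ=1$. For $\Delta=1/W$, the $\ell^1$ distance from $K$ to the averaging kernel of length $W$ is at most

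$$
\int_0^\infty|c-\mathbf 1_{[0,1]}|=\mathbb E|Z-1|\le N^{-1/2}.
$$

Replace every window by this kernel. The gain bound is preserved, and the output changes by at most $R^{O(\log q)}N^{-1/2}$. This is at most $\varepsilon'$ for a suitable $N=R^{O(\log q)}$. The total error is at most $\varepsilon+7\varepsilon'<2\varepsilon$. ∎

**Proof of Theorem 4(c).** Take $L=b^{2D}$ with $b$ large, and $J=\{1,3,\dots,2D-1\}$. The network $G_J$ of Lemma 4 is a polynomial in $u$ of degree at most $2^D$. Its coefficients have absolute sum at most $C_D$, where $C_0=1$ and $C_l=2C_{l-1}^2+1$.

Let $F=G_J/C_D$. Sampling a monomial gives an unbiased rule for $F$ with values in $[-1,1]$ that reads at most $2^D$ tokens. By (7), $F$ is $(2^D,c\varepsilon,\varepsilon)$-continuous for a small constant $c$.

Suppose a network of depth $D-1$ is within $1/(4C_D)$ of $F$. Apply the sampler from part (a) to it, with accuracy $1/(4C_D)$. Under the distribution of Lemma 4, the estimate has correlation at least $(0.9-0.5)/C_D$ with $z$. By Lemma 4(b), the sampled positions cover $J$ with probability at least $0.4/C_D$.

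We now bound this probability from above. The sampler is a forest of height $D-1$ with $N=O_D((\Gamma^2\ln2d)^D)$ nodes, where we continue to grow branches that leave $[L]$. Condition on the windows chosen. Call an edge *$i$-short* if its window has length at most $b^{2i-1/2}$. An *$i$-component* is a connected component of the $i$-short edges. With probability at least $1-3DN^2b^{-1/2}$, the following hold for all $i\le D$.

1. Nodes in different $i$-components lie in different level-$(2i-1)$ blocks. Indeed, the difference of their positions contains an independent uniform term with more than $b^{2i-1/2}$ values, so each pair fails with probability at most $2b^{-1/2}$.
2. No $i$-short edge joins different level-$2i$ blocks. Indeed, every position is uniform modulo $b^{2i}$, so each edge fails with probability at most $b^{-1/2}$.

On this event, we claim that the nodes in a marked level-$(2i-1)$ block lie in an $i$-component of height at least $i$. For $i=1$, the block contains two nodes, so property 1 gives the claim.

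A marked level-$(2i+1)$ block contains two marked level-$(2i-1)$ blocks in different level-$2i$ blocks. Their $i$-components are distinct by property 2, and they lie in one $(i+1)$-component by property 1. At least one of them omits the top node of that component, whose height is therefore at least $i+1$.

The forest has height $D-1$, so on this event it does not cover $J$. Hence $3DN^2b^{-1/2}\ge0.4/C_D$. For large $b$, this gives $\Gamma\ln(2d)\ge L^c$ with $c$ depending only on $D$. ∎

## C Limitations

Our learning bounds count tokens. Algorithm 1 optimizes over the model class, and we do not claim that this is computationally efficient or that gradient descent achieves the same bounds. The factor $Q$ is doubly exponential in the depth, and strongly oscillatory modes can make the gain large. The results identify the dependence on $L$ but do not give practical sample sizes.

We assume a finite alphabet and mean pooling. The S6 lower bound uses a gate weight that grows like $\log L$, and it says nothing about bounded gates.

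Theorem 4(b) uses bidirectional layers, general Lipschitz nonlinearities and width exponential in $q$. We do not know whether its gain can be made polynomial in $q$ and $\log L$. Finally, Corollary 1 determines which tasks S4 can represent at moderate complexity. It does not show that a trained S4 network is more accurate on those tasks than a trained S6 network or Transformer.
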